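# Compiling Bayesian Network Classifiers with Two-by-Two Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the compilation theorem of Shih, Choi, and Darwiche. It states that a binary Bayesian network classifier with a block ordering of width $w$ has an ordered decision diagram with $O(2^w)$ nodes, computable in time $O(PT+w2^w)$. Here $P$ is the total number of block instantiations and $T$ is the cost of an inference call. We write the classifier as a product of $2\times2$ matrices, and then read the diagram off sorted lists of lines in the plane. The proof needs no subclassifiers and no equivalence test. It covers arbitrary block sizes, multi-valued features and zero probabilities.

## 1 Introduction

The decisions of a Bayesian network classifier can be explained and verified efficiently once they are represented by an ordered decision diagram (ODD). Chan and Darwiche (2003) showed how to obtain such a diagram, with $O(2^{n/2})$ nodes, for a naive Bayes classifier on $n$ binary features. Their method was extended to latent trees (Shih, Choi, and Darwiche 2018) and then to arbitrary networks (Shih, Choi, and Darwiche 2019). We refer to the last paper as SCD. More recently, Zhang and Darwiche (2026) compiled multi-class classifiers into negation normal form circuits, with guarantees in terms of other parameters.

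The main result of SCD, their Theorem 3, bounds the size of the ODD and the time needed to find it. The only proof we know is the original one, which rests on four ingredients:

- a transformation of the network into subclassifiers, with a proof that it preserves posteriors;
- an equivalence test for subclassifiers, based on signs, margins and coefficients;
- a rule for propagating equivalence intervals, taken from Chan and Darwiche (2003);
- an argument that similar subclassifiers can share inference calls.

In this paper, we obtain the same diagram within the same bounds using none of these. We rely instead on two facts about the plane: any family of vectors is spanned by two of its members, and $N$ lines through the origin form $O(N)$ cells. The first fact takes care of all inference, and the second supplies the nodes of the diagram.

Several ideas are borrowed. The factorization through a splitting variable is due to SCD. Counting prefixes in the top of a diagram and suffixes in the bottom follows Chan and Darwiche (2003), and our cells are relatives of their intervals; see also Hosaka et al. (1997) on threshold functions. Describing a prefix by its values on a few test suffixes is the idea behind predictive state representations (Littman, Sutton, and Singh 2001). Meeting in the middle with sorted lists goes back to Horowitz and Sahni (1974), and linking sorted lists to save searches is familiar from fractional cascading (Chazelle and Guibas 1986).

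Section 2 fixes notation. Sections 3 and 4 develop the two facts above, and Section 5 combines them and compares the result with the original statement. Section 6 examines an example on which the original accounting loses a logarithmic factor, and Section 7 concludes. Proofs are in the Appendix.

## 2 Background

### Bayesian Network Classifiers

A classifier consists of a Bayesian network with distribution $\Pr$, a binary class variable $C$ with states $c,\bar c$, a set of features $\mathbf X$, and a threshold $t$. Each feature has at least two values. The *score* of an instance $\mathbf x$ is
$$g(\mathbf x)=\Pr(c,\mathbf x)-t\Pr(\mathbf x),$$
and the *decision function* is $F(\mathbf x)=1$ iff $g(\mathbf x)\ge0$. This is the rule $\Pr(c\mid\mathbf x)\ge t$ with the denominator cleared, as in Equation 2 of SCD.

An *inference call* returns the probability of an instantiation of some variables. It takes time at most $T$, including the time to write down the instantiation. Arithmetic operations and comparisons have unit cost.

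### Ordered Decision Diagrams

An ODD is a rooted acyclic graph with sinks $0$ and $1$. Every other node tests a feature and has one outgoing edge per value, and all paths test features in a common order. A function has a unique *reduced* ODD for each order, and no ODD for that function and order is smaller (Bryant 1986; Wegener 2000).

The diagrams we build test every feature on every path, and can be reduced in time linear in their number of edges (Revuz 1992; Sieling and Wegener 1993). To do so, discard unreachable nodes. Then, moving upward, bucket the nodes of each level by one child after another, and merge those that stay together. Finally, bypass every node whose children coincide.

### Block Orderings

**Definition 1 (SCD)** *A **block ordering** is a partition $\pi=(\mathbf X_1,\dots,\mathbf X_m)$ of the features with the following property. For each $0<k<m$, some binary variable $H_k\notin\mathbf X$ d-separates $\mathbf X_{k+1},\dots,\mathbf X_m$ from $C,\mathbf X_1,\dots,\mathbf X_k$.*

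The ordering is given together with the variables $H_k$ and an order of the features inside each block. We allow $H_k=C$, and we set $H_0=C$. Let $p_k$ be the number of instantiations of block $k$, and let
$$P=p_1+\dots+p_m,\qquad L_k=p_1\cdots p_k,\qquad R_k=p_{k+1}\cdots p_m.$$
A *$k$-prefix* instantiates the first $k$ blocks and a *$k$-suffix* instantiates the rest. There are $L_k$ of the former and $R_k$ of the latter.

## 3 Probes

Let $0\le k<m$. For a $k$-prefix $\mathbf u$ and a $k$-suffix $\mathbf v$, independence given $H_k$ yields
$$g(\mathbf{uv})=\sum_h\big(\Pr(c,\mathbf u\mid h)-t\Pr(\mathbf u\mid h)\big)\Pr(\mathbf v,h),\tag{1}$$
where $h$ ranges over the states of $H_k$ that have positive probability. For fixed $\mathbf u$, the score is therefore a linear function of the vector
$$\ell_k(\mathbf v)=\big(\Pr(\mathbf v,H_k{=}0),\ \Pr(\mathbf v,H_k{=}1)\big).$$

These vectors lie in a plane, so a prefix can be summarized by its scores on two well-chosen suffixes, which we call *probes*. Reading one more block changes the two scores linearly.

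**Theorem 1** *In time $O(PT)$, one can compute a row vector $a_0\in\mathbb R^2$ and a $2\times2$ matrix $M_k(\mathbf x_k)$ for each instantiation $\mathbf x_k$ of each block $k$, such that*
$$g(\mathbf x_1\cdots\mathbf x_m)=a_0\,M_1(\mathbf x_1)\cdots M_m(\mathbf x_m)\,(1,0)^\top.$$

From here on, the network and its probabilities play no role.

## 4 Cells

We first arrange the matrices in a graph that reads one feature at a time.

**Definition 2** *Take the complete decision tree of each block $k$, call its root $q_{k-1}$, and identify all its leaves with $q_k$. Label the edge that completes the instantiation $\mathbf x_k$ with $M_k(\mathbf x_k)$, and label all other edges with the identity matrix. The resulting graph is the **skeleton**.*

Let $q$ be a vertex of the skeleton, with $d(q)$ outgoing edges and $N(q)$ paths to $q_m$. These paths are the instantiations of the features not yet read. For such a path $\rho$, let $b(\rho)$ be the product of its labels times $(1,0)^\top$. Every row vector $a$ then defines a function of the unread features:
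$$f_{q,a}(\rho)=1\quad\text{iff}\quad a\,b(\rho)\ge0.$$
Theorem 1 says that $F=f_{q_0,a_0}$. Moreover, if an edge $e$ from $q$ to $q'$ has label $M$, then
$$f_{q,a}(e\rho)=f_{q',aM}(\rho).\tag{2}$$

For each path $\rho$ from $q$, draw a line through the origin orthogonal to $b(\rho)$. Any line through the origin will do if $b(\rho)=0$. These lines divide the plane into *cells*: the origin, at most $2N(q)$ open rays, and at most $2N(q)$ open sectors. No product $a\,b(\rho)$ changes sign inside a cell, so all vectors $a$ in a cell define the same function $f_{q,a}$.

**Definition 3** *A **table** for $q$ lists the vectors $b(\rho)$ and the cells of $q$, with the rays and sectors in circular order. For each cell, it gives an ODD node that computes the function of that cell.*

Given a table and any vector $a$, a binary search by angle finds a node for $f_{q,a}$. We call this a *lookup*. Comparing angles requires only the signs of coordinates and of $2\times2$ determinants. The table for $q_m$ has a single line, and it assigns a sink to each cell. All other tables come from the next theorem.

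**Theorem 2** *Given tables for the children of a vertex $q\neq q_m$, one can build a table for $q$ with at most $5N(q)$ new ODD nodes, in time $O\big(N(q)\log N(q)+d(q)N(q)\big)$.*

## 5 From Matrices to ODDs

Decision trees are small near the root, and tables are small near the sinks. Algorithm 1 switches from one to the other in the middle.

---

**Algorithm 1** `compile`

**input:** a classifier and a block ordering $\pi$

**output:** the reduced ODD of its decision function, in the order $\pi$

1. Compute $a_0$ and the skeleton, using Theorem 1.
2. Let $j$ be the least index with $L_j\ge R_j$.
3. Build tables for all vertices from $q_m$ back to $q_j$, using Theorem 2.
4. Build the complete decision tree on blocks $1,\dots,j$. Replace each leaf $\mathbf x_1\cdots\mathbf x_j$ by the node found by looking up $a_0M_1(\mathbf x_1)\cdots M_j(\mathbf x_j)$ in the table for $q_j$.
5. Reduce the diagram and return it.

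---

**Definition 4** *The **width** of $\pi$ is*
$$w=\max_{1\le k\le m}\Big\lceil\log_2\big(p_k\cdot\min(L_{k-1},R_{k-1})\big)\Big\rceil.$$

We can now state the compilation theorem.

**Theorem 3** *The reduced ODD of the decision function, in the order $\pi$, has $O(2^w)$ nodes. Algorithm 1 computes it in time $O(PT+w2^w)$.*

### Relation to the Original Statement

Two points of comparison remain. Neither is needed for the proof of Theorem 3.

The first concerns the width. Write $\mu_k=\log_2\min(L_{k-1},R_{k-1})$. Definition 6 of SCD is printed as $\max_k\lceil p_k\mu_k\rceil$, with $p_k$ outside the logarithm. This appears to be a misprint. Since $\mu_1=0$, an ordering with a single block would give every classifier an ODD of constant size. SCD also report width 15 for two blocks holding 15 and 1 binary features, which fits Definition 4 but not the printed formula.

One could instead keep the printed formula and just account for the first block:
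$$w^*=\max\big(\lceil\log_2p_1\rceil,\ \max_k\lceil p_k\mu_k\rceil\big).$$
For $k\ge2$ we have $\mu_k\ge1$, so $p_k\mu_k\ge\mu_k+p_k-1\ge\mu_k+\log_2p_k$. Hence $w\le w^*$, and Theorem 3 covers both readings.

The second point concerns the procedure. The algorithm of SCD also returns the reduced ODD, so the size bound applies to its output as it stands. It reaches that output by a depth-first recursion. At each block boundary, it searches a cache for an equivalent subclassifier. On a miss, it expands the next block as a decision tree, recurses at the leaves, and caches the result with its equivalence interval. Matrices and cells also give the running time of this recursion.

**Theorem 4** *Let $S=\sum_kp_k\min(L_{k-1},R_{k-1})$. With subclassifiers stored as row vectors, the recursion of SCD runs in time $O(PT+wS)$. This is always $O(PT+w^*2^{w^*})$, and it is $O(PT+w2^w)$ when the $p_k$ are bounded.*

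For the smaller width $w$ together with unbounded blocks, we claim the time bound only for Algorithm 1. The next section shows why.

## 6 Case Study: Comparing Two Numbers

Let $r=2^s-1$. Take as features the bits of two $r$-bit numbers $A$ and $A'$, and let $F=1$ iff $A'\le A$. This is a linear threshold function, so it is the decision function of a naive Bayes classifier. Every ordered partition is then a block ordering, with $H_k=C$.

Put the bits of $A$ first, one per block. Follow them by the bits of $A'$, most significant first, in blocks of $1,2,4,\dots,2^{s-1}$ bits. Just before the block of $2^i$ bits there are $R=2^{2^s-2^i}$ suffixes, so this block contributes exactly $2^{2^s}$ to $S$. Each block of $A$ contributes less. Thus $w=2^s$, and $S$ has $\log_2w$ terms equal to $2^w$.

These terms reflect real work. For each $0\le\theta<R-1$, setting $A=\theta$ and the earlier bits of $A'$ to zero leaves the nonconstant function "the remaining bits encode at most $\theta$." The recursion of SCD must therefore expand the block at least $R-1$ times, which produces at least $2^{w-1}$ recursive calls for each of the $\log_2w$ blocks.

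The original analysis sums over blocks by appealing to geometric decay away from the largest term. Here neither its per-block bounds nor the numbers of calls decay, and charging $O(w)$ per cache search gives only $O(w2^w\log w)$. Algorithm 1 avoids this loss because it shares nodes after every feature, and not just after every block.

## 7 Conclusion

We proved the size and time bounds for compiling a binary Bayesian network classifier into an ODD. One backward pass with two probes turns the classifier into a product of $2\times2$ matrices. Sorting the lines associated with these matrices then yields the diagram, without modifying the network or testing classifiers for equivalence.

## A Proofs

**Proof of Theorem 1** We choose $k$-suffixes $\mathbf y_k,\mathbf z_k$ for $k=m,\dots,0$, and give each $k$-prefix $\mathbf u$ the row vector
$$a(\mathbf u)=\big(g(\mathbf u\mathbf y_k),\ g(\mathbf u\mathbf z_k)\big).$$
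The suffixes $\mathbf y_m,\mathbf z_m$ are empty, so the score of a full instance is the first entry of its vector.

Given $\mathbf y_k,\mathbf z_k$, consider the $2p_k$ suffixes $\mathbf x_k\mathbf y_k$ and $\mathbf x_k\mathbf z_k$, where $\mathbf x_k$ ranges over the instantiations of block $k$. Compute their vectors $\ell_{k-1}$ with $4p_k$ inference calls. In one scan, pick two of these suffixes whose vectors span all the others, and call them $\mathbf y_{k-1},\mathbf z_{k-1}$.

For each $\mathbf x_k$, solve for $\alpha,\beta$ with
$$\ell_{k-1}(\mathbf x_k\mathbf y_k)=\alpha\,\ell_{k-1}(\mathbf y_{k-1})+\beta\,\ell_{k-1}(\mathbf z_{k-1}).$$
By Equation 1, every $(k-1)$-prefix $\mathbf u$ satisfies
$$g(\mathbf u\mathbf x_k\mathbf y_k)=\alpha\,g(\mathbf u\mathbf y_{k-1})+\beta\,g(\mathbf u\mathbf z_{k-1}).$$
Take $(\alpha,\beta)^\top$ as the first column of $M_k(\mathbf x_k)$, and obtain the second column from $\mathbf x_k\mathbf z_k$ in the same way. Then $a(\mathbf u\mathbf x_k)=a(\mathbf u)M_k(\mathbf x_k)$. The product formula follows with $a_0=(g(\mathbf y_0),g(\mathbf z_0))$, and we have used $O(P)$ inference calls and arithmetic operations. □

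**Proof of Theorem 2** Compute each vector of $q$ from a vector of a child, using one multiplication. Sort the $2N(q)$ rays by angle, tagging each with the first edge of its path. For each of the at most $4N(q)+1$ cells, create a node that tests the feature of $q$.

Let $e$ be an edge from $q$ to $q'$ with label $M$. The $N(q')$ lines tagged $e$, taken alone, form at most $5N(q')$ coarse cells. Each is the origin or a run of consecutive cells of $q$. The function $f_{q',aM}$ is the same for all $a$ in a coarse cell, because $(aM)\,b(\rho)=a\,b(e\rho)$. So pick one $a$ in each coarse cell, look up $aM$ in the table for $q'$, and make the result the $e$-child of all nodes in that coarse cell. Once this is done for every $e$, each new node computes the function of its cell, by Equation 2.

Since $\sum_eN(q')=N(q)$, there are at most $5N(q)$ lookups. Sorting and lookups thus take time $O(N(q)\log N(q))$. Scanning the cells and writing pointers takes time $O(N(q))$ for each of the $d(q)$ edges. □

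**Proof of Theorem 3** The diagram computes $f_{q_0,a_0}=F$ by Equation 2. Put $W=2^w$. By the choice of $j$, the minimum in Definition 4 is $L_{k-1}$ for $k\le j$ and $R_{k-1}$ for $k>j$. Therefore
$$R_j\le L_j\le W,\qquad p_kR_{k-1}\le W\quad\text{for }k>j.\tag{3}$$
The tree of Step 4 has $L_j$ leaves. It thus has fewer than $W$ inner nodes, and it costs $O(W)$ multiplications and at most $W$ lookups of time $O(w)$ each.

Now fix a feature in a block $k>j$. Every path from $q_{k-1}$ to $q_m$ meets exactly one vertex testing this feature, and each such vertex is reached from $q_{k-1}$ in exactly one way. So the numbers $N(q)$ of these vertices add up to $R_{k-1}$. The block has at most $\log_2p_k\le2\sqrt{p_k}$ features, and $R_{k-1}\le W/2^{k-1-j}$. Summing over the vertices of all blocks $k>j$ and using Equation 3,
$$\sum_qN(q)\ \le\ \sum_{k>j}2\sqrt{p_kR_{k-1}}\,\sqrt{R_{k-1}}\ \le\ 2W\sum_{i\ge0}2^{-i/2}\ <\ 7W.$$
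By Theorem 2, Step 3 creates $O(W)$ nodes. This proves the size bound.

Since $N(q)\le W$, we also get $\sum_qN(q)\log N(q)=O(wW)$. The domain sizes of the features in block $k$ add up to at most their product $p_k$, and $m-j\le\log_2R_j\le w$. Hence
$$\sum_qd(q)N(q)\ \le\ \sum_{k>j}p_kR_{k-1}\ \le\ wW.$$
So Step 3 takes time $O(wW)$, and so does the linear-time reduction in Step 5. Step 1 adds $O(PT)$. □

**Proof of Theorem 4** Store the subclassifier of the prefix $\mathbf x_1\cdots\mathbf x_k$ as $a_0M_1(\mathbf x_1)\cdots M_k(\mathbf x_k)$. After the $O(PT)$ time of Theorem 1, each subclassifier costs one multiplication. In these coordinates, the equivalence interval of a function $f$ is the set $K_k(f)=\{a:f_{q_k,a}=f\}$. If nonempty, it is a finite intersection of open or closed half-planes bounded by lines through the origin, so it has a description of constant size. By Equation 2,
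$$K_{k-1}(f)=\bigcap_{\mathbf x_k}\big\{a:\ aM_k(\mathbf x_k)\in K_k\big(f(\mathbf x_k\,\cdot)\big)\big\},$$
which is computed in constant time per child. The sets of distinct functions are disjoint, so the cache at each boundary can be a balanced search tree ordered by angle. The origin is stored separately, and a line is stored as two rays.

The vertex $q_{k-1}$ has at most $5R_{k-1}$ cells, so block $k$ is expanded at most $\min(L_{k-1},5R_{k-1})\le5\cdot2^w$ times. There are thus $O(S)$ calls, each costing $O(w)$, and the final reduction costs $O(S)$.

It remains to bound $S$. With $j$ as in Algorithm 1, the terms with $k\le j$ add up to $L_1+\dots+L_j\le2\cdot2^w$. The other terms add up to at most $2R_j\max_kp_k$, which is $O(2^w)$ for bounded $p_k$. In general, for $k>j$,
$$2^{w^*}\ \ge\ R_{k-1}^{\,p_k}\ \ge\ 2^{p_k-2}R_{k-1}^2\ \ge\ \tfrac12\,p_kR_{k-1}^2.$$
Hence $p_kR_{k-1}\le2\cdot2^{w^*}/R_{k-1}$. As $\sum_{k>j}1/R_{k-1}\le1$, we obtain $S\le4\cdot2^{w^*}$. □
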